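\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\scP}{\mathscr P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Elicitation on Imprecise Probabilities by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A property of an imprecise probability (IP) is elicitable if it minimizes a worst-case risk. The main theorem of Bailie and Derr says that such a minimizer is also optimal for every distribution of maximum Bayes risk in the IP. Their proof relies on the minimax theory of Gr\"unwald and Dawid. We give a self-contained proof which consists of minimizing one sum of squares. The theorem needs a qualification: it is true when reports may be randomized, as in Gr\"unwald and Dawid, but false as printed. We prove it whenever randomizing brings no advantage, and show in what sense this condition is sharp. We also correct the accompanying sufficient condition for elicitability and prove it directly.
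\end{abstract}

\section{Motivation: Why does a minimax learner fit the hardest distribution?}

The loss used to train a model determines what the model learns about its data. The squared loss, for instance, produces a mean, and the absolute loss a median. \emph{Property elicitation} is the study of this correspondence \cite{osband}.

In multi-distribution learning \cite{hjz} and distributionally robust optimization \cite{ksw}, the learner faces a set of distributions---an \emph{imprecise probability} (IP)---and minimizes the largest risk over that set. Bailie and Derr \cite{bd} ask what is learned in this way. Their central answer \cite[Proposition~2]{bd} is that the learner behaves as if the data came from the member of the IP with the largest Bayes risk. Under the squared loss, it reports the mean of a distribution of maximum variance.

They obtain this result by quoting a general theory of statistical games. Our question is the following:
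\begin{center}
\textbf{Is there a direct reason why the hardest distribution determines what is learned?}
\end{center}
There is. Choose a randomized report whose risks exceed the maximum Bayes risk as little as possible, in the sense of least squares. If some excess remains, average the offending distributions, weighting each by its excess. The first-order condition says that the report is optimal for this average. Hence the average has a Bayes risk above the maximum, which is absurd.

We make this precise in Lemma~\ref{lem:ls} and deduce the theorem as Proposition~\ref{prop:nec}. We then treat its partial converse \cite[Proposition~3]{bd} in Proposition~\ref{prop:suf}. \emph{Neither statement can be proved literally as printed}: Examples~\ref{ex:abstain} and~\ref{ex:kink} are counterexamples. For the main theorem, it suffices to restore the convention of \cite{gd} that reports may be randomized. With that reading we prove it under exactly the printed hypotheses. The converse needs a mild continuity assumption.

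\section{Related work}

The link between worst-case optimality and maximum Bayes risk is due to Tops{\o}e \cite{topsoe} for the logarithmic loss, and was developed for general losses by Gr\"unwald and Dawid \cite{gd}. Versions for IP scoring rules appear in \cite{fw,sch25}, and a finitely additive version in \cite{sch20}. Fr\"ohlich and Williamson \cite[Section~2.1]{fw} already show that, with three actions, no precise forecast need be worst-case optimal. Example~\ref{ex:abstain} is an instance of their observation.

The proof in \cite{bd} quotes Lemma~4.1 and Theorems~4.1 and~5.1 of \cite{gd}, and mentions Sion's theorem \cite{sion} as an alternative. Either way, the work is done by a minimax theorem. The textbook proof of such a theorem separates two convex sets \cite{ferguson}. For a general closed convex IP this takes a further step: a second separation to show that the normal vector belongs to the IP, or a compactness argument which makes one player's strategy set finite. Elementary proofs for matrix games, such as those by multiplicative weights \cite{fs} or elimination \cite{voorneveld}, likewise have to be combined with an approximation. A recent analogue for density matrices uses Kakutani's fixed point theorem \cite{wf}.

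Our proof of the main theorem uses no separation theorem, fixed point theorem, induction or reduction to finite games. It needs only that a differentiable function attains its minimum on a compact convex set and satisfies the first-order condition there. The saving comes from the choice of function: its gradient is, by construction, a multiple of a member of the IP.

We claim no novelty for the underlying devices. Sums of squared positive parts of payoffs were used by Brown and von Neumann \cite{bn} for symmetric matrix games. Their paper and Nikaid\^o's subsequent proof of the minimax theorem \cite{nikaido} are, to our knowledge, the closest precedents. Weights proportional to positive parts are also familiar from regret matching \cite{hm}. Here we apply this function to one player only, center it at the maximum Bayes risk, and sum over a dense subset of the IP, so that a single minimization finishes the proof. For Proposition~\ref{prop:suf} we adapt the classical argument of perturbing a maximum entropy distribution along a segment (cf.\ \cite{topsoe}).

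\section{Background: Bayes pairs and elicitable IP-properties}

We use the setting of \cite{bd}, in vector notation. Except in Corollary~\ref{cor:general}, the outcome set $\cZ$ is finite, and $\Delta(\cZ)\subseteq\mathbb R^{\cZ}$ is its probability simplex. Let $\cR$ be any non-empty set of \emph{reports} and $\ell\colon\cR\times\cZ\to\mathbb R$ a loss function. The report $\theta$ has the \emph{loss vector} $\ell_\theta=\ell(\theta,\cdot)$, and its risk under $P$ is $\ip{P}{\ell_\theta}=\mathbb E_{Z\sim P}[\ell(\theta,Z)]$.

\begin{definition}[Bayes pair \cite{emww}]
The \emph{Bayes pair} $(\Theta,L)$ of $\ell$ consists of the optimal reports and the Bayes risk,
\[
\Theta(P)=\argmin_{\theta\in\cR}\ip{P}{\ell_\theta},\qquad L(P)=\inf_{\theta\in\cR}\ip{P}{\ell_\theta}.
\]
\end{definition}

For an IP, that is, a non-empty set $\cP\subseteq\Delta(\cZ)$, we write
\[
W_{\cP}(x)=\sup_{P\in\cP}\ip{P}{x},\qquad \cP^*=\argmax_{P\in\cP}L(P).
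\]
The worst-case risk $W_{\cP}$ is $1$-Lipschitz in the maximum norm. As an infimum of linear functions, $L$ is upper semicontinuous, so $\cP^*$ is non-empty when $\cP$ is closed.

\begin{definition}[Elicitable IP-property \cite{bd}]
Let $\scP$ be a family of IPs. The loss $\ell$ \emph{elicits} the IP-property $f\colon\scP\to2^{\cR}$ if $f(\cP)=\argmin_{\theta\in\cR}W_{\cP}(\ell_\theta)$ for every $\cP\in\scP$. We call $f$ \emph{elicitable} if some loss elicits it.
\end{definition}

\begin{remark}
The structural conditions of \cite[Proposition~1]{bd} involve no minimax argument. As shown there, $W_{\cP}$ is unchanged by passing to the closed convex hull of $\cP$, and
\[
W_{\alpha\cP+(1-\alpha)\cQ}=\alpha W_{\cP}+(1-\alpha)W_{\cQ},\qquad W_{\bigcup_i\cP_i}=\sup_iW_{\cP_i}.
\]
A common minimizer of several functions also minimizes their convex combinations and their supremum. We have no simplification to offer for that part.
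\end{remark}

The decision maker of \cite[Section~3]{gd} may choose an act at random. The next definition isolates what this freedom is needed for.

\begin{definition}[No gain from randomizing]\label{def:nogain}
A \emph{lottery} is a finite convex combination of loss vectors. There is \emph{no gain from randomizing} on $\cP$ if
\begin{equation}\label{eq:N}
\inf_{\theta\in\cR}W_{\cP}(\ell_\theta)\le W_{\cP}(x)\quad\text{for every lottery }x.\tag{N}
\end{equation}
\end{definition}

\begin{example}\label{ex:automatic}
Condition~\eqref{eq:N} holds for every IP in each of the following cases.
\begin{enumerate}
\item The reports are randomized acts, as in \cite{gd}. Then every lottery is itself the loss vector of a report.
\item The set $\cR$ is convex and $\ell$ is convex in $\theta$. Then the report $\sum_j\lambda_j\theta_j$ does at least as well as the lottery $\sum_j\lambda_j\ell_{\theta_j}$ at every outcome. This covers the squared, absolute and entropic losses with which \cite{bd} illustrate their theorem.
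\end{enumerate}
\end{example}

\section{Elicitable IP-properties via least squares}

All the work is in the following lemma, a form of von Neumann's minimax theorem which we prove from scratch. In its application, $C$ is the closure of the set of lotteries and $H$ is the maximum Bayes risk. Write $t_+=\max\{t,0\}$.

\begin{lemma}[One vector for all distributions]\label{lem:ls}
Let $\cP,C\subseteq\mathbb R^d$ be non-empty, compact and convex, and let $H\in\mathbb R$. If $\min_{y\in C}\ip{P}{y}\le H$ for every $P\in\cP$, then some $x\in C$ satisfies $\ip{P}{x}\le H$ for every $P\in\cP$.
\end{lemma}

\begin{proof}
Take a sequence $P_1,P_2,\dots$ which is dense in $\cP$, and let $x$ minimize
\[
F(y)=\sum_{i\ge1}2^{-i}\bigl(\ip{P_i}{y}-H\bigr)_+^2
\]
over $C$. This series and its termwise gradient converge uniformly on bounded sets, so $F$ is continuously differentiable and
\[
\nabla F(x)=2\sum_i a_iP_i,\qquad\text{where }a_i=2^{-i}\bigl(\ip{P_i}{x}-H\bigr)_+.
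\]
If all $a_i$ vanish, we are done by density. Otherwise, $\nabla F(x)$ is a positive multiple of $Q=\sum_ia_iP_i/\sum_ia_i$, which lies in the closed convex set $\cP$. The first-order condition at $x$ gives $\ip{Q}{y-x}\ge0$ for all $y\in C$. Hence
\[
\ip{Q}{x}=\min_{y\in C}\ip{Q}{y}\le H.
\]
But $Q$ is an average of points $P_i$ with $\ip{P_i}{x}>H$, a contradiction.
\end{proof}

\subsection{The necessary condition}

We can now prove the main theorem. Its statement is that of \cite[Proposition~2]{bd} together with~\eqref{eq:N}, which is automatic for randomized reports and for convex losses (Example~\ref{ex:automatic}).

\begin{prop}\label{prop:nec}
Let $\cZ$ be finite and let $f\colon\scP\to2^{\cR}$ be elicited by $\ell\colon\cR\times\cZ\to[0,B]$. If $\cP\in\scP$ is closed and convex and satisfies~\eqref{eq:N}, then
\[
f(\cP)\subseteq\bigcap_{P^*\in\cP^*}\Theta(P^*).
\]
\end{prop}

\begin{proof}
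Let $\theta^*\in f(\cP)$ and $P^*\in\cP^*$. The closure $C\subseteq[0,B]^{\cZ}$ of the set of lotteries is compact and convex, and $\min_{y\in C}\ip{P}{y}\le L(P)\le L(P^*)$ for all $P\in\cP$. Lemma~\ref{lem:ls} gives $x\in C$ with $W_{\cP}(x)\le L(P^*)$. By continuity, \eqref{eq:N} extends to $C$. Thus
\begin{equation}\label{eq:chain}
\ip{P^*}{\ell_{\theta^*}}\le W_{\cP}(\ell_{\theta^*})\le W_{\cP}(x)\le L(P^*),
\end{equation}
which says that $\theta^*\in\Theta(P^*)$.
\end{proof}

This completes the proof of the main theorem. The rest of the subsection examines its hypotheses. First, \eqref{eq:N} cannot be omitted.

\begin{example}[The printed statement fails]\label{ex:abstain}
Let $\cZ=\{0,1\}$ and $\cR=\{0,1,2\}$, with
\[
\ell_0=(0,3),\qquad\ell_1=(3,0),\qquad\ell_2=(2,2).
\]
The learner may guess the outcome, or abstain by reporting $2$. Let $f$ be elicited by $\ell$ on all closed convex IPs. On $\Delta(\cZ)$, the three worst-case risks are $3$, $3$ and $2$, so $f(\Delta(\cZ))=\{2\}$. Under any single $P$, however, one of the guesses has risk at most $3/2$. Thus $2\notin\Theta(P)$ for every $P$, contrary to \cite[Proposition~2]{bd}. Eliciting $f$ by another loss would not help, because $\Theta(P)=f(\{P\})$ for any such loss.
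\end{example}

The proof in \cite{bd} treats a best deterministic report as an optimal act in the randomized game. In this example it is not one: guessing by a fair coin has worst-case risk $3/2$. The same construction works whenever~\eqref{eq:N} fails.

\begin{remark}[Sharpness]\label{rem:sharp}
Let $\ell$ be bounded and $\cP$ closed and convex. Then \eqref{eq:N} is necessary and sufficient for the inclusion of Proposition~\ref{prop:nec} to hold for $\ell$ and for every extension of $\ell$ to further reports which leaves the Bayes pair on $\cP$ unchanged.

To see this, put $m=\inf_\theta W_{\cP}(\ell_\theta)$ and $H=\max_{P\in\cP}L(P)$. If \eqref{eq:N} holds, then $m\le H$ by Lemma~\ref{lem:ls}. Adding reports can only lower $m$, so every minimax report still has risk at most $H$ under each $P^*\in\cP^*$. If \eqref{eq:N} fails, then $m>H$, since every lottery has risk at least $H$ under $P^*$. Add a report with a constant loss $c\in(H,m)$. It is optimal for no $P\in\cP$, yet it is the only minimax report.
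\end{remark}

The other hypotheses can be relaxed. Bailie and Derr indicate an extension to infinite $\cZ$ by way of \cite[Theorem~6.1]{gd}. It also follows from Lemma~\ref{lem:ls}, now with a covering argument. Here $\ip{P}{x}$ stands for $\mathbb E_{Z\sim P}[x(Z)]$.

\begin{corollary}\label{cor:general}
Let $\cZ$ be a metric space, and let $f$ be elicited by a loss for which each $\ell_\theta$ is upper semicontinuous and bounded above. If $\cP\in\scP$ is a convex, weakly compact set of Borel probabilities satisfying~\eqref{eq:N}, then the inclusion of Proposition~\ref{prop:nec} holds. In particular, for finite $\cZ$ the loss need not be bounded.
\end{corollary}

\begin{proof}
Let $\theta^*\in f(\cP)$ and $P^*\in\cP^*$, and fix a real $h>L(P^*)$. Each truncation $g=\max\{\ell_\theta,-M\}$, with $\theta\in\cR$ and $M\in\mathbb N$, is bounded and upper semicontinuous. So the sets $\{P:\ip{P}{g}<h\}$ are weakly open, and by monotone convergence they cover $\cP$. Choose a finite subcover, given by truncations $g_1,\dots,g_d$ of $\ell_{\theta_1},\dots,\ell_{\theta_d}$.

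The closure of $\{(\ip{P}{g_j})_{j\le d}:P\in\cP\}$ is compact and convex, and each of its points has a coordinate at most $h$. Apply Lemma~\ref{lem:ls} to this set, with $C$ the unit simplex. We obtain weights $\lambda_j$ with $\sum_j\lambda_j\ip{P}{g_j}\le h$ on $\cP$. The lottery $x=\sum_j\lambda_j\ell_{\theta_j}$ therefore has $W_{\cP}(x)\le h$. As in~\eqref{eq:chain}, $\ip{P^*}{\ell_{\theta^*}}\le h$. Now let $h\downarrow L(P^*)$.
\end{proof}

\subsection{The sufficient condition}

According to \cite[Proposition~3]{bd}, the IP-property $f(\cP)=\Theta(P^*)$ is elicitable on closed convex IPs provided that $\cP^*=\{P^*\}$ and $\Theta(P^*)$ are always singletons. If \eqref{eq:N} holds and minimax reports exist, this is immediate from the necessary condition: the minimax reports form a non-empty subset of the singleton $\Theta(P^*)$. One can do without both assumptions when the optimal report is stable in the following sense.

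\begin{definition}[Stable report]
Suppose that $\Theta(P)=\{\theta^*\}$. We call $\theta^*$ \emph{stable} at $P$ if every sequence with $\ip{P}{\ell_{\theta_n}}\to L(P)$ satisfies $\liminf_n\ell(\theta_n,z)\ge\ell(\theta^*,z)$ for all $z\in\cZ$.
\end{definition}

Stability is automatic if $\cR\subseteq\mathbb R^p$ is compact and $\ell$ is lower semicontinuous in $\theta$, the setting in which \cite{bd} establish that minimizers exist. Indeed, every cluster point of $(\theta_n)$ then lies in $\Theta(P)$, so $\theta_n\to\theta^*$ and lower semicontinuity applies. The same reasoning works if only one sublevel set $\{\theta:\ip{P}{\ell_\theta}\le L(P)+\delta\}$ with $\delta>0$ is compact, as for the squared loss on $\cR=\mathbb R$.

\begin{prop}\label{prop:suf}
Let $\cZ$ be finite and let every $\cP\in\scP$ be closed and convex. Let $(\Theta,L)$ be the Bayes pair of a real-valued loss $\ell$ whose Bayes risk is attained on $\bigcup_{\cP\in\scP}\cP$, as in \cite{bd}. Suppose that for each $\cP\in\scP$ there is $P^*\in\cP^*$ such that $f(\cP)=\Theta(P^*)$ consists of one report, which is stable at $P^*$. Then $\ell$ elicits $f$.
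\end{prop}

\begin{proof}
Fix $\cP$ and write $f(\cP)=\{\theta^*\}$ and $H=L(P^*)$. Given $P\in\cP$, put $P_n=(1-\frac1n)P^*+\frac1nP\in\cP$ and choose $\theta_n\in\Theta(P_n)$. Rearranging $\ip{P_n}{\ell_{\theta_n}}=L(P_n)\le H$ gives the middle inequality in
\[
0\le(n-1)\bigl(\ip{P^*}{\ell_{\theta_n}}-H\bigr)\le H-\ip{P}{\ell_{\theta_n}}\le H-L(P),
\]
and the outer two hold by the definition of $L$. Hence $\ip{P^*}{\ell_{\theta_n}}\to H$ and $\ip{P}{\ell_{\theta_n}}\le H$. Stability yields $\ip{P}{\ell_{\theta^*}}\le H$. Thus $W_{\cP}(\ell_{\theta^*})\le H$, while every $\theta\ne\theta^*$ has $W_{\cP}(\ell_\theta)\ge\ip{P^*}{\ell_\theta}>H$.
\end{proof}

Uniqueness of $P^*$ was not used. Without stability, on the other hand, $f$ may fail to be elicited by any loss at all.

\begin{example}[Uniqueness alone is not sufficient]\label{ex:kink}
Let $\cZ=\{0,1,2\}$ and $\cR=\Delta(\cZ)$, and let $\delta_z$ be the point mass at $z$. Put $s(q)=1$ if $q_1\le q_2$ and $s(q)=-1$ otherwise. Consider the bounded loss
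\[
\ell(q,z)=\|q-\delta_z\|_2^2+2s(q)\bigl(\mathbf 1_{z=1}-\mathbf 1_{z=2}\bigr).
\]
Its risk under $p$ is $\|q-p\|_2^2+1-\|p\|_2^2+2s(q)(p_1-p_2)$. The choice $q=p$ minimizes the last term and uniquely minimizes the first. Therefore
\[
\Theta(p)=\{p\},\qquad L(p)=1-\|p\|_2^2-2|p_1-p_2|.
\]
Since $L$ is continuous and strictly concave, it has a unique maximizer $P^*$ on each closed convex IP. So $f(\cP)=\{P^*\}$, defined on all such IPs, meets every hypothesis of \cite[Proposition~3]{bd}.

For $j=1,2$, let $\cP_j$ be the edge from $\delta_0$ to $\delta_j$. As $L((1-t)\delta_0+t\delta_j)=-2t^2$, we have $f(\cP_1)=f(\cP_2)=\{\delta_0\}$. Moreover $W_{\Delta(\cZ)}=\max\{W_{\cP_1},W_{\cP_2}\}$, because both sides return the largest coordinate of a vector. Any loss eliciting $f$ would thus give $\delta_0\in f(\Delta(\cZ))$. But $L$ is maximized over the simplex by the uniform distribution. Hence $f$ is not elicitable.
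\end{example}

\section{Conclusion and open questions}

When randomizing brings no gain, a minimax learner is optimal for each hardest distribution in the IP, and the first-order condition of one least squares problem explains why. Outside this case, an elicitable IP-property can express more. The learner of Example~\ref{ex:abstain} abstains under complete ignorance but never under a precise probability, so it does respond to the size of the IP.

Two questions remain. Which IP-properties are elicitable only by losses that violate~\eqref{eq:N}? And for which Bayes pairs with unstable reports is $\cP\mapsto\Theta(P^*)$ nevertheless elicited by some loss? Answers to both would be steps towards the full characterization asked for in \cite{bd}.

\end{document}
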